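# The optimal form of the error bound in Theorem 12 of SE-Sync

Claude

*Autonomous unpublished manuscript*

Theorem 12 of [10] bounds the distance from the true rotations $\underline R$ to their maximum likelihood estimate $R^*$ in terms of the ratio $\epsilon=\|\Delta Q\|_2/\lambda_{d+1}(\underline Q)$. The note [5] repairs its proof and adds the linear bound $d_{O(d)}(\underline R,R^*)\le 4\sqrt{dn}\,\epsilon$. Under the hypotheses of that note, we find the best possible bound for large $n$, for both $O(d)$ and $SO(d)$, in every dimension and at every noise level (except at jumps of the bound, which occur only for $SO(d)$). It is the value of an explicit maximization in $d$ variables. For $O(d)$, $SO(2)$ and $SO(3)$ it reads

$$d_{\mathcal G}(\underline R,R^*)^2\le 2dn\left(1-\sqrt{1-4\epsilon^2}\right)\qquad\text{whenever } 16d\epsilon^3\le 1 .$$

In this range, no deterministic estimator with values in the group has a smaller worst-case squared error, up to an additive $8d$. For $O(d)$ we also show that the number 16 cannot be lowered, and we give the optimal dimension-free bound in closed form at all noise levels. Section 6 compares these results with earlier ones, the closest being due to McRae and Boumal [9].

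## 1 Fixing the notation

Throughout, $\mathcal G$ is $O(d)$ with $d\ge1$ or $SO(d)$ with $d\ge 2$, and $n\ge2$. Elements of $\mathcal G^n$ are written as $d\times dn$ matrices $R=[R_1\ \cdots\ R_n]$. We put $\langle A,B\rangle=\mathrm{Tr}(A^TB)$ and

$$d_{\mathcal G}(\underline R,R^*)=\min_{G\in\mathcal G}\|\underline R-GR^*\|_F .$$

A *problem of level* $\epsilon$ consists of $\underline R\in\mathcal G^n$ and symmetric $dn\times dn$ matrices $\underline Q,\tilde Q\succeq0$ such that, with $\Delta Q=\tilde Q-\underline Q$,

$$\mathrm{Tr}(\underline Q\,\underline R^T\underline R)=0,\qquad \lambda:=\lambda_{d+1}(\underline Q)>0,\qquad \|\Delta Q\|_2\le\epsilon\lambda. \tag{1}$$

Eigenvalues are numbered in increasing order. We call $R^*\in\mathcal G^n$ *admissible* if

$$\mathrm{Tr}(\tilde QR^{*T}R^*)\le \mathrm{Tr}(\tilde Q\,\underline R^T\underline R). \tag{2}$$

These are the hypotheses of [5, Section 4]. Every minimizer of $\mathrm{Tr}(\tilde QR^TR)$ over $\mathcal G^n$ is admissible. We call $R^*$ *certified* if $R^{*T}R^*$ is the only solution of the semidefinite relaxation

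$$\min\ \langle\tilde Q,X\rangle\quad\text{s.t.}\quad X\succeq0,\quad X_{ii}=I_d\ \ (i=1,\dots,n). \tag{3}$$

A certified $R^*$ is the unique minimizer over $\mathcal G^n$, up to left multiplication by $\mathcal G$.

**Cosines and sines.** Take a singular value decomposition

$$\tfrac1n\underline RR^{*T}=U\,\mathrm{diag}(c)\,V^T,\qquad U,V\in\mathcal G.$$

For $O(d)$ we arrange that $c_1\ge\dots\ge c_d\ge0$. For $SO(d)$ we arrange that $c_1\ge\dots\ge c_{d-1}\ge|c_d|$. We call $c$ the *cosine vector* of the pair, and we always write $s_k=\sqrt{1-c_k^2}$. The solution of the Procrustes problem ([10, Theorem 5], [12]) is

$$d_{\mathcal G}(\underline R,R^*)^2=2n\sum_{k=1}^d(1-c_k). \tag{4}$$

Define

$$\mathcal C_{O(d)}=\{1\ge c_1\ge\dots\ge c_d\ge0\},$$

$$\mathcal C_{SO(d)}=\Big\{1\ge c_1\ge\dots\ge c_{d-1}\ge|c_d|,\ \ 1-c_d\le\sum_{k<d}(1-c_k)\Big\}.$$

We use two facts. First, every cosine vector lies in $\mathcal C_{\mathcal G}$. Second, for every $c\in\mathcal C_{\mathcal G}$, the matrix $\mathrm{diag}(c)$ is a convex combination of diagonal sign matrices in $\mathcal G$.

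Both are clear for $O(d)$. For $SO(d)$ they follow from Horn's theorem [8] (see also [11]): the diagonals of rotations form the convex hull of the sign vectors with an even number of minus signs. This polytope consists of the $c\in[-1,1]^d$ with $\langle x,c\rangle\le d-2$ for all sign vectors $x$ with an odd number of minus signs. For ordered $c$, the largest $\langle x,c\rangle$ occurs at $x=(1,\dots,1,-1)$, which gives the last condition in $\mathcal C_{SO(d)}$. A cosine vector lies in the polytope because $\mathrm{diag}(c)$ is the average of the rotations $U^T\underline R_iR_i^{*T}V$.

**Projections.** Let $\Pi=\frac1n\underline R^T\underline R$ and $\Pi^*=\frac1nR^{*T}R^*$. These are orthogonal projections of rank $d$. Their ranges have orthonormal bases $u_k=\underline R^TUe_k/\sqrt n$ and $v_k=R^{*T}Ve_k/\sqrt n$, with $\langle u_k,v_l\rangle=c_k\delta_{kl}$. Thus

$$\Pi-\Pi^*=\sum_k(u_ku_k^T-v_kv_k^T),$$

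and the summands act on mutually orthogonal subspaces. The $k$th has rank at most two, trace zero and squared Frobenius norm $2s_k^2$, so its nonzero eigenvalues, if any, are $\pm s_k$. Hence

$$\|\Pi-\Pi^*\|_*=2\sum_ks_k,\qquad \langle I-\Pi,\Pi^*\rangle=\sum_ks_k^2. \tag{5}$$

## 2 A bound that keeps the angles separate

The argument of [5] estimates the noise term by the Cauchy–Schwarz inequality, which merges the $d$ angles into one Frobenius norm. We use the nuclear norm instead, and arrive at the constraint

$$\sum_ks_k^2\le2\epsilon\sum_ks_k,\qquad\text{equivalently}\qquad\sum_k(s_k-\epsilon)^2\le d\epsilon^2. \tag{6}$$

Accordingly, define the nondecreasing function

$$\Phi_{\mathcal G}(\epsilon)=\max\Big\{\sum_k(1-c_k)\ :\ c\in\mathcal C_{\mathcal G}\text{ satisfies (6)}\Big\}. \tag{7}$$

For $\epsilon\ge\frac12$ we have $\Phi_{\mathcal G}=d$, which corresponds to the trivial bound $d_{\mathcal G}^2\le 2dn$.

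**Theorem 1.** *In a problem of level $\epsilon$, every admissible $R^*$ satisfies (6), and therefore*

$$d_{\mathcal G}(\underline R,R^*)^2\le2n\,\Phi_{\mathcal G}(\epsilon).$$

*Moreover, if $X=Y^TY$ is any solution of (3), with $Y\in\mathbb R^{r\times dn}$, then*

$$\min_{G\in\mathbb R^{r\times d},\ G^TG=I}\|G\underline R-Y\|_F^2\le2n\,\Phi_{O(d)}(\epsilon).$$

*Proof.* By (1), $\underline Q\Pi=0$ and $\underline Q\succeq\lambda(I-\Pi)$. Using (2) and (5),

$$\lambda\sum_ks_k^2\le\langle\underline Q,\Pi^*\rangle\le\langle\Delta Q,\Pi-\Pi^*\rangle\le\epsilon\lambda\|\Pi-\Pi^*\|_*=2\epsilon\lambda\sum_ks_k. \tag{8}$$

This is (6), and (4) gives the first claim.

For the second, put $T=X/n$ and $M=\frac1n\underline RY^T$, and let $c\in\mathcal C_{O(d)}$ list the singular values of $M$. The minimum in question equals $2n\sum(1-c_k)$, and $\langle I-\Pi,T\rangle=\sum s_k^2$.

Since $\|X\|_2=\|\sum_iY_iY_i^T\|_2\le n$, the eigenvalues of $T$ lie in $[0,1]$, and they sum to $d$. So $T$ is a convex combination $\sum_j\alpha_j\Pi_j$ of orthogonal projections of rank $d$. The derivation of (5) applies to any two such projections. As $A\mapsto\mathrm{Tr}\,A^{1/2}$ is concave,

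$$\|\Pi-T\|_*\le2\sum_j\alpha_j\,\mathrm{Tr}\big(I-\tfrac1n\underline R\,\Pi_j\underline R^T\big)^{1/2}\le2\,\mathrm{Tr}(I-MM^T)^{1/2}=2\sum_ks_k .$$

Repeating (8) with $T$ in place of $\Pi^*$ gives (6) again. ∎

## 3 The bound cannot be lowered

Theorem 1 compares $R^*$ with a single competitor, so one might expect global optimality to give more. We now show that it does not, even when the relaxation (3) is exact.

**Theorem 2.** *Let $0<\epsilon\le\frac12$, $\epsilon'>\epsilon$ and $\delta>0$. For all sufficiently large $n$ there is a problem of level $\epsilon'$ with a certified $R^*$ such that*

$$d_{\mathcal G}(\underline R,R^*)^2\ge2n\,(\Phi_{\mathcal G}(\epsilon)-\delta).$$

*One may take $\epsilon'=\epsilon$ wherever $\Phi_{\mathcal G}$ is left-continuous. This covers every $\epsilon$ for $O(d)$, and all but countably many $\epsilon$ for $SO(d)$.*

The main step is a converse to (6).

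**Lemma.** *Let $\epsilon>0$, and let $c\in\mathcal C_{\mathcal G}$ satisfy (6) strictly, with $s_k>\epsilon$ for all $k$. Then for all large $n$ there is a problem of level $\epsilon$ with a certified $R^*$, whose cosine vector tends to $c$ as $n\to\infty$.*

*Proof. Step 1: the choice of $R^*$.* For $d\times d$ matrices $A,B,C$ with $A,B$ symmetric, consider the linear equation

$$A+G^TBG+CG+G^TC^T=0. \tag{9}$$

Suppose it holds for every $G\in\mathcal G$. Since $\mathcal G$ is transitive on the unit sphere, $x^TAx+y^TBy+2x^TCy=0$ for all unit vectors $x,y$. Replacing $y$ by $-y$ gives $C=0$, and then $A=-B$ is a multiple of $I$. The unknowns range over a finite-dimensional space, so finitely many elements $G_1,\dots,G_{n_0}$ of $\mathcal G$ already force this conclusion.

Take $\underline R_i=I$ for all $i$, and $R_i^*=G_i$ for $i\le n_0$. Let the other $R_i^*$ be diagonal sign matrices in $\mathcal G$ whose average tends to $\mathrm{diag}(c)$ as $n\to\infty$. The cosine vector of this pair tends to $c$, so for large $n$ it satisfies the strict inequalities in the hypothesis. Fix such an $n$, and from now on let $c,s,u_k,v_k$ refer to this pair.

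Let $W=\mathrm{ran}\,\Pi+\mathrm{ran}\,\Pi^*$, and let $\Pi_W$ be the orthogonal projection onto $W$. The sum is direct because all $s_k>0$. Every symmetric matrix with range in $W$ has the form

$$\underline R^TA\underline R+R^{*T}BR^*+\underline R^TCR^*+R^{*T}C^T\underline R .$$

Its $i$th diagonal block is the left side of (9) at $G=R_i^*$. So its diagonal blocks all vanish if and only if it is a multiple of $\Pi-\Pi^*$.

Now consider the map $\Lambda\mapsto\Pi_W\Lambda\Pi_W$ from symmetric block-diagonal matrices to symmetric matrices with range in $W$. Its adjoint extracts the diagonal blocks. Hence its image consists of all symmetric matrices with range in $W$ that are orthogonal to $\Pi-\Pi^*$.

*Step 2: the multiplier.* Put

$$J=\sum_k\frac{u_ku_k^T-v_kv_k^T}{s_k},$$

so that $\|J\|_2=1$ and $\langle J,\Pi-\Pi^*\rangle=2\sum s_k$. Define $\eta>0$ by $2\epsilon\sum s_k=(1+2\eta)\sum s_k^2$, and let

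$$H=(1+\eta)(\Pi_W-\Pi)+\epsilon J-\eta(\Pi_W-\Pi^*).$$

Then

$$\langle H,\Pi-\Pi^*\rangle=-(1+\eta)\sum s_k^2+2\epsilon\sum s_k-\eta\sum s_k^2=0.$$

By Step 1, there is a symmetric block-diagonal $\Lambda$ with $\Pi_W\Lambda\Pi_W=H$.

*Step 3: the data.* Write matrices in $2\times2$ block form with respect to $W\oplus W^\perp$, and let $\Lambda_{21},\Lambda_{22}$ be the lower blocks of $\Lambda$. Let $N:W\to W^\perp$ be the linear map that vanishes on $\mathrm{ran}\,\Pi$ and agrees with $\Lambda_{21}$ on $\mathrm{ran}\,\Pi^*$. For a large number $K$, set

$$\underline Q=\begin{bmatrix}(1+\eta)(I-\Pi)&N^T\\N&KI\end{bmatrix},\qquad\tilde Q=\underline Q+\epsilon J.$$

Then $\underline Q\Pi=0$, and

$$\underline Q-(I-\Pi)=\begin{bmatrix}\eta(I-\Pi)&N^T\\N&(K-1)I\end{bmatrix},\qquad
\tilde Q-\Lambda=\begin{bmatrix}\eta(I-\Pi^*)&(N-\Lambda_{21})^T\\N-\Lambda_{21}&KI-\Lambda_{22}\end{bmatrix}.$$

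In each of these two matrices, the lower left block vanishes on the kernel of the upper left block. Taking Schur complements, for large $K$ both are positive semidefinite, with kernels exactly $\mathrm{ran}\,\Pi$ and $\mathrm{ran}\,\Pi^*$ respectively.

In particular $\lambda_{d+1}(\underline Q)\ge1$, while $\|\Delta Q\|_2=\epsilon$. With $\beta_k=\epsilon/s_k\in(0,1)$, we also have

$$\tilde Q\succeq I-\Pi+\epsilon J=I-\sum_k\big((1-\beta_k)u_ku_k^T+\beta_kv_kv_k^T\big)\succeq0.$$

So this is a problem of level $\epsilon$.

*Step 4: the certificate.* For $X$ feasible in (3),

$$\langle\tilde Q,X\rangle=\mathrm{Tr}\,\Lambda+\langle\tilde Q-\Lambda,X\rangle\ge\mathrm{Tr}\,\Lambda.$$

Equality holds exactly when $\mathrm{ran}\,X\subseteq\mathrm{ran}\,\Pi^*$, that is, when $X=R^{*T}BR^*$ for some $B$. The constraint $X_{11}=I$ then forces $B=I$. ∎

*Proof of Theorem 2.* We may assume $\epsilon'<1$. Let $c$ attain the maximum in (7). The constant vector with $s_k=2\epsilon$ is feasible, so $c\ne(1,\dots,1)$, and hence $s\neq0$. Thus $c$ satisfies (6) strictly at level $\epsilon'$.

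For $0<b<1$, replace each $c_k$ by the nearest point of $[-b,b]$. The result lies in $\mathcal C_{\mathcal G}$. Only the last condition for $SO(d)$ needs checking. If $c_d\le b$, its left side does not increase and its right side does not decrease. If $c_d>b$, all entries become $b$ and the condition holds.

The sum $\sum(1-c_k)$ does not decrease. Indeed, an entry can rise only if it is $c_d<-b$, and then $c_1$ falls by at least as much.

For $b=\sqrt{1-\epsilon'^2}$, the replacement increases no $|s_k-\epsilon'|$. For slightly smaller $b$, the new vector therefore meets the hypotheses of the Lemma at level $\epsilon'$. The first claim now follows from (4).

At a point of left-continuity, apply the first claim to the levels $\epsilon_0<\epsilon$, with $\epsilon_0$ close to $\epsilon$. A monotone function has only countably many discontinuities. Finally, $\Phi_{O(d)}$ is left-continuous, because if $s$ is feasible at level $\epsilon$, then $\tau s$ is feasible at level $\tau\epsilon$ for $0<\tau<1$. ∎

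We remark that the Lemma also determines the worst case of the largest angle for $O(d)$. By (6),

$$\max_ks_k\le\min\{1,(1+\sqrt d)\epsilon\}.$$

Taking the other $d-1$ sines just above $\epsilon$ shows that certified minimizers come arbitrarily close to this value when $\epsilon\le\frac12$. So the dimension-free operator norm bound of Davis and Kahan [2] for eigenspaces has no analogue for $R^*$ under (1).

## 4 Evaluating the bound

For $0<\epsilon\le\frac12$, let $t\in(0,1)$ solve $t+t^2=2\epsilon$, and put

$$\varphi(\epsilon)=1-\sqrt{1-4\epsilon^2},\qquad\psi(\epsilon)=1-\frac{1-2\epsilon}{(1-t)\sqrt{1-t^2}}.$$

Both functions are $2\epsilon^2+O(\epsilon^4)$ as $\epsilon\to0$.

**Theorem 3.** *Let $0<\epsilon\le\frac12$.*

*(a) For both groups, $d\varphi(\epsilon)\le\Phi_{\mathcal G}(\epsilon)\le4d\epsilon^2$. For $SO(d)$, the upper bound is an equality at $\epsilon=\sqrt{d-1}/d$.*

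*(b) We have $\Phi_{\mathcal G}(\epsilon)=d\varphi(\epsilon)$ in each of the following cases:*

- *$\mathcal G$ is $O(1)$ or $SO(2)$;*
- *$\mathcal G=O(d)$ and $16d\epsilon^3\le1$;*
- *$\mathcal G=SO(d)$, $16d\epsilon^3\le1$ and $\epsilon<\sqrt{d-1}/d$.*

*In the second case, 16 cannot be replaced by a smaller absolute constant.*

*(c) For every $d$, we have $d\psi(\epsilon)-1\le\Phi_{O(d)}(\epsilon)\le d\psi(\epsilon)$.*

By (c) and Theorems 1 and 2, the bound $d_{O(d)}(\underline R,R^*)^2\le2dn\,\psi(\epsilon)$ always holds, and no smaller function of $\epsilon$ alone can replace $\psi$.

*Proof of (a).* The constant vector with $s_k=2\epsilon$ gives the lower bound.

By (6) and Cauchy–Schwarz, $\sum s_k^2\le4d\epsilon^2$. Since $\sum s_k^2-\sum(1-c_k)=\sum c_k(1-c_k)$, it remains to see that the last sum is nonnegative. This is clear if $c_d\ge0$. If $c_d<0$, then

$$\sum_{k<d}c_k(1-c_k)\ge|c_d|\sum_{k<d}(1-c_k)\ge|c_d|(1-c_d),$$

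as needed.

For the equality case, take $c=(1-\frac2d)(1,\dots,1,-1)\in\mathcal C_{SO(d)}$. Every $s_k$ equals $2\epsilon$, and $\sum(1-c_k)=4-\frac4d=4d\epsilon^2$. ∎

*Proof of (b).* For $O(1)$ and $SO(2)$, all $c_k$ are equal and nonnegative, and (6) says $s_k\le2\epsilon$.

Now let $\mathcal G=O(d)$ and $16d\epsilon^3\le1$. We must show that the mean $\bar c$ of a feasible $c$ is at least $c_0:=\sqrt{1-4\epsilon^2}$.

*The case $2\le d\le64$.* The function $(5+2\sqrt d+d)\,d^{-2/3}$ is convex in $\log d$. At $d=2$ and $d=64$ it is less than $6.2<16^{2/3}$. Hence $\big(4+(1+\sqrt d)^2\big)\epsilon^2\le1$, and (6) gives $s_k\le(1+\sqrt d)\epsilon\le c_0$.

Write $c_k=\cos\theta_k$ for $0\le k\le d$. Then $\theta_k+\theta_0\le\pi/2$ for $k\ge1$, so

$$s_k^2-2\epsilon s_k-c_0(c_0-c_k)=\cos(\theta_k+\theta_0)\big(1-\cos(\theta_k-\theta_0)\big)\ge0.$$

Summing over $k$ and using (6) gives $\bar c\ge c_0$.

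*The case $d>64$.* We may assume $s\ne0$. Let the numbers $s_k$ have mean $m$ and variance $m^2w$, and let the $c_k$ have variance $\nu$. Then (6) says that $\rho:=m(1+w)\le2\epsilon$. In particular, $m\le(2d)^{-1/3}<\frac15$. From $1-\bar c^2=m^2(1+w)+\nu$ we obtain

$$1-\bar c^2-\rho^2=\nu-m^2w(1+w). \tag{10}$$

It suffices to show that the right side is at most zero. Suppose it is positive. Then $\nu>0$, and so $w>0$.

Put $\mu=\sqrt{1-m^2}$ and $h(x)=(x+m)/(\sqrt{1-x^2}+\mu)$. The function $h$ is increasing on $[0,1]$, with $h(\mu)=1$ and $h(1)^2=\frac{1+m}{1-m}$. Since $|c_k-\mu|=h(s_k)\,|s_k-m|$,

$$m^2w(1+w)<\nu\le\frac1d\sum_k(c_k-\mu)^2\le m^2w\,h\big(\max_ks_k\big)^2 .$$

It follows that $\max_ks_k>\mu$ and that $w<\frac{2m}{1-m}<\frac12$. The first of these gives $dm^2w>(\mu-m)^2\ge1-2m$. As $(1+w)^3/w$ decreases on $(0,\frac12]$, the second gives

$$16d\epsilon^3\ge2d\rho^3>2m(1-2m)\frac{(1+w)^3}{w}\ge\frac{(1-2m)(1+m)^3}{(1-m)^2}\ge1.$$

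The last step uses $(1-2m)(1+m)\ge(1-m)^2$ for $0\le m\le\frac13$. This contradicts $16d\epsilon^3\le1$.

*The constant 16.* Fix $\kappa>1$. Take $s=(a,\dots,a,1)$ with $a=\kappa(2d)^{-1/3}$, define $m,w,\nu,\rho$ as above, and set $\epsilon=\rho/2$, so that (6) holds. As $d\to\infty$,

$$m\sim a,\qquad w\sim\frac1{da^2}=\frac{2a}{\kappa^3},\qquad16d\epsilon^3\to\kappa^3.$$

Also $\nu/(m^2w)=\frac{1+a}{1-a}>1+2a$, which exceeds $1+w$ for large $d$. By (10), $\bar c<\sqrt{1-4\epsilon^2}$, so $\Phi_{O(d)}(\epsilon)>d\varphi(\epsilon)$.

*The group $SO(d)$.* If $c$ is feasible for $SO(d)$, then $(|c_k|)_k$ is feasible for $O(d)$. So $\sum(1-|c_k|)\le d\varphi(\epsilon)<2$, the last inequality being equivalent to $\epsilon<\sqrt{d-1}/d$. If $c_d$ were negative, the definition of $\mathcal C_{SO(d)}$ would give

$$\sum_k(1-|c_k|)\ge(1+|c_d|)+(1-|c_d|)=2.$$

Hence $c_d\ge0$, and the claim follows. ∎

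*Proof of (c).* Let

$$g(x)=(1+x-2\epsilon)\sqrt{\frac{1-x}{1+x}}.$$

On $(0,1)$, its logarithmic derivative has the sign of $2\epsilon-x-x^2$. So its maximum on $[0,1]$ is $g(t)=(1-t)\sqrt{1-t^2}$, and

$$g(t)\,c_k\ge g(s_k)\,c_k=1-2\epsilon-(s_k^2-2\epsilon s_k).$$

Summing and using (6) gives $\sum c_k\ge d(1-\psi)$, which is the upper bound.

For the lower bound, put $p=t^3/(1-2\epsilon+t^3)$. Take $j=\lfloor pd\rfloor$ of the sines equal to 1 and the rest equal to $t$. Then

$$\sum_k(s_k^2-2\epsilon s_k)=j(1-2\epsilon)-(d-j)t^3\le0,$$

so (6) holds. Since $1-2\epsilon+t^3=(1-t)(1-t^2)$, we have $(1-p)\sqrt{1-t^2}=1-\psi$. Therefore $\sum(1-c_k)=d-(d-j)\sqrt{1-t^2}\ge d\psi-1$. ∎

We remark that jumps do occur for $SO(d)$. If $d\ge256$, then $\epsilon<\sqrt{d-1}/d$ implies $16d\epsilon^3\le1$. So by (a) and (b), $\Phi_{SO(d)}$ jumps from $2$ to $4-\frac4d$ at $\epsilon=\sqrt{d-1}/d$.

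**Examples that come from measurements.** The matrices of Section 3 satisfy (1), but we do not claim that they arise from a measurement graph. The extremal values in (a) and (b) can be obtained from one.

Let $c\in\mathcal C_{\mathcal G}$ be rational and let $\underline R_i=I$. For suitable $n$, choose diagonal sign matrices $R_i^*\in\mathcal G$ with average exactly $\mathrm{diag}(c)$. Fix $\frac12\le\beta<1$ and measure each pair $i<j$ twice. The first measurement is $I$, with weight $(1-\beta)/n$. The second is $R_i^{*T}R_j^*$, with weight $\beta/n$. The rotation averaging cost is

$$\frac1n\sum_{i<j}\Big((1-\beta)\|R_j-R_i\|_F^2+\beta\|R_j-R_iR_i^{*T}R_j^*\|_F^2\Big).$$

Its matrix is $\tilde Q=I-(1-\beta)\Pi-\beta\Pi^*$, and exact measurements give $\underline Q=I-\Pi$. So the problem has level $\beta\max_ks_k$.

Let $a_k$ and $b_k$ be the sums of $R_ie_k/n$ over the indices with $R_i^*e_k=e_k$ and with $R_i^*e_k=-e_k$, respectively. The cost equals

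$$dn-n\sum_k\big(\|a_k\|^2+\|b_k\|^2-2(2\beta-1)\langle a_k,b_k\rangle\big).$$

At $R=R^*$, the vectors $a_k$ and $b_k$ have the largest possible lengths and opposite directions. So $R^*$ is a global minimizer. Taking $\beta=\frac12$ and all $c_k=\sqrt{1-4\epsilon^2}$ gives $d_{\mathcal G}^2=2dn\,\varphi(\epsilon)$ exactly, whenever this square root is rational. The vector in the proof of (a) likewise gives $d_{SO(d)}^2=8dn\epsilon^2$ at $\epsilon=\sqrt{d-1}/d$.

## 5 Other estimators do no better at low noise

**Theorem 4.** *Let $\mathcal G$ be $O(d)$, $SO(2)$ or $SO(3)$, and let $0<\epsilon\le\frac25$. For every map $\tilde Q\mapsto\hat R\in\mathcal G^n$ there is a problem of level $\epsilon$ with*

$$d_{\mathcal G}(\underline R,\hat R)^2\ge2dn\,\varphi(\epsilon)-8d.$$

The condition $16d\epsilon^3\le1$ implies $\epsilon<\frac25<\sqrt2/3$. So under that condition, Theorems 1, 3(b) and 4 show that the maximum likelihood estimate is minimax among such maps for these groups, up to the additive $8d$.

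*Proof.* Put $p=\varphi(\epsilon)/2\le\frac15$, so that $p(1-p)=\epsilon^2$. Let $m=\lfloor pn/2\rfloor$ and $q=2m/n\le p$. It suffices to reach $d_{\mathcal G}^2\ge8dm$, and we may assume $m\ge1$. We build one matrix $\tilde Q$ that is consistent with many truths, following the two-dimensional extremal example for the $\sin2\Theta$ theorem [2].

Let $D_1,\dots,D_n$ be diagonal $0/1$ matrices with $\sum D_i=2mI_d$, and let $D$ be their direct sum. Allow any $\underline R\in\mathcal G^n$ for which each $\underline R_i$ fixes $\ker D_i$ pointwise. The matrices

$$E=\frac{[\,I-D_1\ \cdots\ I-D_n\,]^T}{\sqrt{(1-q)n}},\qquad F=\frac{D\underline R^T}{\sqrt{qn}}$$

have orthonormal columns. They satisfy $DE=0$, $DF=F$ and $\underline R^T/\sqrt n=\sqrt{1-q}\,E+\sqrt q\,F$. Set

$$\underline Q=I-\Pi,\qquad\tilde Q=I-(1-q)EE^T-qD\succeq0.$$

Then

$$\Delta Q=\sqrt{q(1-q)}\,(EF^T+FE^T)-q\,(D-FF^T).$$

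The two terms have orthogonal ranges, so $\|\Delta Q\|_2=\sqrt{q(1-q)}\le\epsilon$.

The matrix $\tilde Q$ is the same for all allowed $\underline R$, so we may choose $\underline R$ after seeing $\hat R$. We may also multiply $\hat R$ on the left by an element of $\mathcal G$. Let $\mathcal I$ be the set of indices with $D_i=0$; there $\underline R_i=I$.

*The groups $O(d)$ and $SO(2)$.* Take $D_i=I$ for $2m$ indices and $D_i=0$ otherwise. Normalize $\hat R$ so that $Z=\frac1n\sum_{i\in\mathcal I}\hat R_i$ is positive semidefinite, and choose $\underline R_i=-\hat R_i$ for $i\notin\mathcal I$. Then $\frac1n\underline R\hat R^T=Z-qI$ has its eigenvalues in $[-q,1-2q]$. Since $q\le1-2q$, formula (4) gives $d_{\mathcal G}^2\ge4dnq=8dm$.

*The group $SO(3)$.* For each $k=1,2,3$, take $D_i=I-e_ke_k^T$ for $m$ indices. Then $|\mathcal I|=n-3m\ge6m$. Let $x_i\in\mathbb R^4$ be a unit quaternion representing $\underline R_i\hat R_i^T$. Rotations with unit quaternions $x,y$ have inner product $4\langle x,y\rangle^2-1$, so

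$$d_{\mathcal G}(\underline R,\hat R)^2=8\Big(n-\lambda_{\max}\Big(\sum_ix_ix_i^T\Big)\Big).$$

Normalize $\hat R$ so that the quaternion $1$ is a top eigenvector of $\sum_{i\in\mathcal I}x_ix_i^T$. The other eigenvalues of this matrix are at most $|\mathcal I|/2$.

For $i\notin\mathcal I$, the allowed $\underline R_i$ are the rotations about one axis, whose quaternions form a great circle. Choose one that is orthogonal to the quaternion of $\hat R_i$. Then $x_i\perp1$. Hence

$$\lambda_{\max}\Big(\sum_ix_ix_i^T\Big)\le\max\{|\mathcal I|,\ |\mathcal I|/2+3m\}=n-3m,$$

and $d_{\mathcal G}^2\ge24m=8dm$. ∎

## 6 Comparison with earlier bounds

We quote all bounds as multiples of $\sqrt{dn}$. Theorem 12 of [10] gives $2\sqrt\epsilon$, and [5] gives $4\epsilon$. The constant 4 also appears for angular synchronization in work of Preskitt (see [6, Theorem 2.3]), and for planar pose graphs in the recent paper [3, Theorem 1]. For the $SO(d)$ distance, [4, Theorem 5] gives $8\epsilon$.

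Our coarsest estimate, Theorem 3(a), gives $2\sqrt2\,\epsilon$ for both groups, which is smaller than all of these for $0<\epsilon<\frac12$. For $SO(3)$ at $\epsilon=\frac14$, the optimal value from Theorem 3(b) is $0.517\ldots$. There [4] gives 2, while [5] and [10] give 1 for the smaller $O(3)$ distance.

The closest earlier result that we know is [9, Corollary 3]. For solutions of (3) in orthogonal synchronization on a graph, it states, in our notation, that

$$\sum_ks_k^2\le4d\epsilon^2. \tag{11}$$

Inequality (11) already implies the constant $2\sqrt2$ for $O(d)$, and the constant $2+o(1)$ when $d\epsilon^2\to0$. It also implies the upper bound $d\varphi$ when all the angles are equal. We do not claim these consequences as new.

However, (6) confines $s$ to a ball of half the radius, lying inside the ball (11) and touching its boundary at one point. Inequality (11) allows $4d\epsilon^2$ right angles, so it cannot give a constant below $2\sqrt2$ when that number is an integer. Theorem 3(c) gives the constant $2+O(\epsilon^2)$ uniformly in $d$, and Theorem 2 shows that the bound obtained from (6) is optimal. The exact minimax results of [7] concern Gaussian noise, whereas the noise in Theorem 4 is adversarial.

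As for methods, the comparison of objective values in (8) follows [1, Lemma 4.1] and [5], and its formulation with projections is that of the variational $\sin\Theta$ theorem of Vu and Lei [13]. The dual certificate in Step 4 is the standard one [1, 10]. Building a cost matrix around a prescribed certificate was used, for a different purpose, in [14].

## References

[1] A. S. Bandeira, N. Boumal, and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 163(1):145–167, 2017.

[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[3] S. Ding, R. Chen, M. Cao, and Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655, 2026.

[4] K. J. Doherty, D. M. Rosen, and J. J. Leonard. Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM. arXiv:2201.03773, 2022.

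[5] *Error in proof of Theorem 12 of [SE-Sync].* Note on reference [10].

[6] F. Filbir, F. Krahmer, and O. Melnyk. On recovery guarantees for angular synchronization. *Journal of Fourier Analysis and Applications*, 27:31, 2021. Numbering as in arXiv:2005.02032.

[7] C. Gao and A. Y. Zhang. Optimal orthogonal group synchronization and rotation group synchronization. arXiv:2109.13491, 2021.

[8] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76(3):620–630, 1954.

[9] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, version of February 2024.

[10] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386, 2016.

[11] J. Saunderson, P. A. Parrilo, and A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM Journal on Optimization*, 25(3):1314–1343, 2015.

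[12] S. Umeyama. Least-squares estimation of transformation parameters between two point patterns. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):376–380, 1991.

[13] V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6):2905–2947, 2013.

[14] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30(3):2577–2602, 2020.
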